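\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normq}[1]{\|#1\|^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A three-quarters law for the inner work of a relative-error inexact ADMM with a smooth second block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many gradient evaluations a relative-error inexact ADMM needs for its second subproblems, when the second function is convex with an $M$-Lipschitz gradient. The method has no inertia, solves its first subproblem exactly, and uses an enlargement of the $\eps$-subgradient error test of Alves and Geremia. Let $\gamma$ be the penalty parameter and $\kappa=\max\{1,M/\gamma\}$. Solving $K$ subproblems separately costs about $\sqrt\kappa\,K$ evaluations. For the unrelaxed method we construct an inner solver with memory that uses $\widetilde O(\sqrt\kappa\,K^{3/4})$ evaluations until $K$ iterations are completed or the residual has fallen by a prescribed factor. For error tolerances below an explicit threshold, every deterministic inner solver needs $\Omega(\sqrt\kappa\,K^{3/4})$ evaluations on some high-dimensional instance. In the same setting, reaching residual $\rho$ from distance $D$ has complexity $\sqrt\kappa\,(D/\rho)^{3/4}$, up to logarithms, when $D/\rho$ is large and at least $\kappa$.

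\medskip\noindent
2020 Mathematics Subject Classification: 90C25, 90C60, 65K05.

\medskip\noindent
Key words: Convex optimization, ADMM, relative error, inner iterations, oracle complexity.
\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{align}\label{eq:prob}
\minimize_{x\in\HH}\; f(x)+g(Lx).
\end{align}
Here $L:\HH\to\GG$ is a linear map between Euclidean spaces, $f$ is proper, closed and convex, and $g:\GG\to\R$ is convex with an $M$-Lipschitz gradient.

Relative-error versions of the alternating direction method of multipliers (ADMM) \cite{AEGM,AG,EY,Sv2} are meant to save work on the subproblems. Their complexity theorems, however, count outer iterations. We ask for the least total inner work with which such a method can be run. The worst-case answer is sublinear in the number of outer iterations, with exponent $3/4$.

\medskip\noindent
{\bf Organization of the paper.}
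Section \ref{sec:mot} fixes the outer method and the cost model, and compares the results with earlier work. Section \ref{sec:main} describes the inner solver (Algorithm 1). The upper bounds, Theorems \ref{th:K} and \ref{th:rho}, are proved in Section \ref{sec:upper}. The lower bound, Theorem \ref{th:lower}, is proved in Section \ref{sec:lower}, which does not depend on Sections \ref{sec:main} and \ref{sec:upper}. Appendix \ref{sec:app} recalls the rate of Nesterov's method.

\section{Motivation, related works and contributions}\label{sec:mot}

\noindent
{\bf Motivation.}
Fix $\gamma>0$, $\tau\in(0,1]$, $\sigma,\hat\sigma\ge0$ and $(z_0,y_0)\in\GG^2$. Iteration $k\ge0$ of the outer method first computes
\begin{align}\label{eq:x}
x_k\in\argmin_{x\in\HH}\Big\{f(x)+\inner{z_k}{Lx-y_k}+\frac\gamma2\normq{Lx-y_k}\Big\}.
\end{align}
It then asks for an \emph{admissible} triple $(\tilde y_k,v_k,\eps_k)\in\GG^2\times\R_+$, that is, one satisfying
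\begin{align}\label{eq:test}
\begin{aligned}
&v_k\in\partial_{\eps_k}g(\tilde y_k),\qquad e_k:=v_k-z_k+\gamma(\tilde y_k-Lx_k),\\
&\normq{e_k}+2\gamma\eps_k\le\sigma^2\gamma^2\normq{Lx_k-y_k}+\hat\sigma^2\normq{v_k-z_k}.
\end{aligned}
\end{align}
Finally it sets
\begin{align}\label{eq:upd}
z_{k+1}=z_k+\tau\gamma(Lx_k-\tilde y_k),\qquad
y_{k+1}=(1-\tau)y_k+\frac\tau\gamma(z_k+\gamma Lx_k-v_k).
\end{align}

This is the algorithm of Alves and Geremia \cite{AG} with zero inertia and two changes. We allow $\tau=1$, and we enlarge their tolerance $\sigma^2\min\{\gamma^2\normq{Lx_k-y_k},\normq{v_k-z_k}\}$. That minimum can vanish away from a solution, and the test then demands an exact solve. This happens, for example, at $k=0$ for the LASSO started from the origin.

With $z_k':=z_k+\gamma(Lx_k-y_k)$ one has $-L^*z'_k\in\partial f(x_k)$. We combine the pointwise residuals of \cite{AG} into the number $\rho_k\ge0$ given by
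\[
\rho_k^2:=\gamma\normq{Lx_k-\tilde y_k}+\gamma^{-1}\normq{z'_k-v_k}+\eps_k .
\]
Put $\kappa:=\max\{1,M/\gamma\}$. If $\hat\sigma>0$, Nesterov's method finds an admissible triple with $O(\sqrt\kappa\log2\kappa)$ gradients. The usual accounting multiplies this by the number $K$ of iterations. But the subproblems share the function $g$, and their data are produced by a convex $f$, so the product may overestimate the cost.

\medskip\noindent
{\bf The extended-solution set.}
Let $\ES$ be the set of pairs $(z^*,Lx^*)$ with $-L^*z^*\in\partial f(x^*)$ and $z^*=\nabla g(Lx^*)$.

\begin{assumption}
The set $\ES$ is nonempty, and the subproblems \eqref{eq:x} have solutions.
\end{assumption}

This assumption is in force throughout. We write $d_0$ for the distance from $(z_0,y_0)$ to $\ES$ in the norm $(\gamma^{-1}\normq z+\gamma\normq y)^{1/2}$.

\begin{definition}[Inner solver]
An inner solver is a deterministic procedure that supplies admissible triples to \eqref{eq:x}--\eqref{eq:upd}. It learns about $g$ only through \emph{oracle calls} $y\mapsto(g(y),\nabla g(y))$ at points of its choice. It may know all other data, including $M$, and may keep any information between iterations. Its \emph{work} is the number of oracle calls.
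\end{definition}

\noindent
{\bf Main contributions.}
\begin{itemize}
\item[(i)] Let $\tau=1$ and $\sigma,\hat\sigma>0$. Given $K$, Algorithm 1 performs work
\[
O\big(\sqrt\kappa\,K^{3/4}\log^{1/4}(1/\delta)\,\log^5(2\kappa K)\big)
\]
until $K$ iterations are completed or $\rho_k\le\delta\rho_0$, for any $\delta\in(0,1/2]$ (Theorem \ref{th:K}). The constant depends only on $\sigma$ and $\hat\sigma$. No extra instance of \eqref{eq:x} is solved.
\item[(ii)] Let $\tau\in(0,1]$ and $\sigma+3\hat\sigma<1$. For large $K$, every inner solver needs work $\Omega(\sqrt\kappa\,K^{3/4})$ on some high-dimensional instance whose residual falls by at most a constant factor (Theorem \ref{th:lower}). This also covers the test of \cite{AG}, without inertia, for every $\sigma<1$.
\item[(iii)] When both sets of hypotheses hold, the optimal work to reach $\rho_k\le\rho$ from $d_0\le D$ is $\sqrt\kappa\,(D/\rho)^{3/4}$, up to logarithmic factors, provided that $D/\rho$ is large and at least $\kappa$ (Theorems \ref{th:rho} and \ref{th:lower}).
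\end{itemize}

So the usual accounting is too large by a factor $K^{1/4}$, up to logarithms. On the other hand, the instances in (ii) have $f=0$, where accelerated gradient methods need only $O(\sqrt{\kappa D/\rho})$ calls \cite{KF,Nes}. No inner solver can close this gap while the outer method is kept. These are complexity results: our constants are large, and we make no claim about practical speed.

\medskip\noindent
{\bf Related works.}
Tests like \eqref{eq:test} come from the hybrid proximal extragradient method \cite{MS,SS}. Their use for the second subproblem, with a sum of two squares as tolerance, goes back to Svaiter \cite{Sv1,Sv2}. In \cite{AG}, total inner iterations are reported experimentally but not bounded. Alves, Lorenz and Naldi \cite[Remark 2.8]{ALN} point out the difficulty of proving rates that count both loops.

Other works bound the cost of each subproblem separately, using an accelerated inner method \cite{HM}, a fixed residual reduction \cite{YYWY} or preconditioning \cite{ZFU}. Gradient sliding \cite{Lan} and inexact Halpern acceleration \cite{YLHLT} obtain their savings by changing the outer method. We know of no earlier sublinear bound on the inner work of a relative-error ADMM for general smooth $g$, and of no lower bound for it with exponent above $1/2$.

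Algorithm 1 borrows the aggregation of affine minorants from Wolfe \cite{Wo} and Kiwiel \cite{Ki}, and the evaluation of gradients at extrapolated points from Nesterov \cite{Nes}. The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{NY}, smoothed as in Guzm\'an and Nemirovski \cite{GN}. What is new is a barrier energy that amortizes work across subproblems, and a hard function that makes the outer method solve about $\sqrt K$ separate hard problems.

\medskip\noindent
{\bf General notation.}
We write $v\in\partial_\eps g(y)$ if $g\ge g(y)+\inner v{\cdot-y}-\eps$. The tangent of $g$ at $q$ is $T_q:=g(q)+\inner{\nabla g(q)}{\cdot-q}$. Dividing $f,g,z_k,v_k,\eps_k$ by $\gamma$ preserves admissibility and rescales $\rho_k$ and $d_0$ by the same factor. From now on, therefore, $\gamma=1$ and $\nabla g$ is $\kappa$-Lipschitz.

\section{The main algorithm and some preliminary results}\label{sec:main}

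In this section and the next, $\tau=1$ and $\sigma_0:=\min\{\sigma,\hat\sigma,1/6\}>0$. Write
\[
u_k:=Lx_k,\qquad a_k:=u_k-y_k,\qquad s_k:=z_{k+1}-z_k .
\]
At iteration $k$ the solver selects an affine function $\ell_{k+1}\le g$ and returns
\begin{align}\label{eq:answer}
v_k=z_{k+1}=\nabla\ell_{k+1},\qquad \tilde y_k=y_{k+1}=u_k-s_k,\qquad \eps_k\ge(g-\ell_{k+1})(y_{k+1}).
\end{align}
This agrees with \eqref{eq:upd}. It gives $v_k\in\partial_{\eps_k}g(\tilde y_k)$, $e_k=0$, $y_{k+1}-y_k=a_k-s_k$ and
\[
\rho_k^2=\normq{s_k}+\normq{a_k-s_k}+\eps_k .
\]

The solver also keeps a working affine minorant $\bar\ell\le g$. The symbols
\[
G:=g-\bar\ell,\qquad \pi:=\nabla\bar\ell-z_k,\qquad w:=a_k-\pi
\]
always refer to the current $\bar\ell$ and $k$. Since $G\ge0$ has a $\kappa$-Lipschitz gradient,
\begin{align}\label{eq:G}
\normq{\nabla G}\le2\kappa G,\qquad \big|\sqrt{G(y)}-\sqrt{G(y')}\big|\le\sqrt{\kappa/2}\,\norm{y-y'}.
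\end{align}
Two operations modify $\bar\ell$. \emph{Lowering} subtracts a nonnegative constant. For $\theta\in[0,1]$, $\mathrm{Mix}(q,\theta)$ replaces $\bar\ell$ by $(1-\theta)\bar\ell+\theta T_q$. In terms of its \emph{impulse} $p:=\theta\nabla G(q)$, it acts by
\begin{align}\label{eq:mix}
G\leftarrow G-\theta G(q)-\inner p{\cdot-q},\qquad \pi\leftarrow\pi+p,\qquad w\leftarrow w-p.
\end{align}

Given an iteration budget $K$, let $\lambda:=C_0\log(2\kappa K)$, where $C_0$ is sufficiently large in terms of $\sigma_0$. In the lemmas, constants in $O(\cdot)$ depend only on $\sigma_0$, and not on $C_0$. We use without further comment that $\lambda$ is large compared with these constants.

The run is divided into \emph{phases}. A phase has a scale $R>0$ and the parameters
\[
\bar\eps=\frac{\sigma_0^2R^2}{16},\quad \mu=\frac{\bar\eps}\lambda,\quad \eta=\frac{\bar\eps}{\lambda^2},\quad r=\sqrt{\frac{\eta}{64\kappa\lambda}},\quad \bar b=\frac1{\kappa\lambda^4},\quad \theta_0=\max\Big\{\frac1{\sqrt K},\frac{\bar b}{\lambda^2}\Big\}.
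\]
It uses the functions
\[
\beta(t)=\min\{1,\theta_0e^{t/\mu}\},\qquad B(t)=\int_0^t\beta,\qquad b(t)=\bar b\,e^{(t-\mu/2)/\eta}.
\]
Note that $\beta(t)=1$ for $t\ge\bar\eps$.

A \emph{reset} solves the subproblem in the ordinary way. Let $y^\star$ minimize $P_0:=g-\inner{z_k}\cdot+\half\normq{\cdot-u_k}$. Started at $u_k$, the method of Lemma \ref{lm:nes} finds $q$ with $\norm{\nabla P_0(q)}\le\sigma_0\norm{u_k-y^\star}/(100\sqrt\kappa)$ in $O(\lambda\sqrt\kappa)$ calls. The reset returns $\ell_{k+1}=T_q$ and $\eps_k=\frac\kappa2\normq{\nabla P_0(q)}$.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm 1. An inner solver with memory for \eqref{eq:x}--\eqref{eq:upd}}
\begin{itemize}
\item[(0)] Iteration $0$ is a reset. Put $R=\rho_0$, and stop if $R=0$. The solver is not \emph{coasting}. Each iteration $1\le k<K$ starts at step 1, once $u_k$ is known.
\item[(1)] If $\norm{a_k}<R/2$: reset, stop coasting and end the iteration. The next iteration opens a new phase, with scale $3R/4$.
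\item[(2)] If coasting, go to step 3. Otherwise put $\bar\ell=\ell_k$. If $\theta_0=\bar b/\lambda^2$ and $\max\{G(y_k),G(u_k)\}\le\mu/4$, start coasting and go to step 4. If not, go to step 6.
\item[(3)] The current block was opened $j\ge1$ iterations ago with data $(u,w^\circ,h,t)$. Let $c_j=u_k-u-jw^\circ$.\\
If $\norm{c_j}>4r$, go to step 6 (\emph{exit}).\\
If $r<\norm{c_j}\le4r$, lower $\bar\ell$ until $G(u_k)=t+3\eta$ and go to step 4 (\emph{interrupted block}).\\
If $\norm{c_j}\le r$, go to step 5 when $j<h$, and to step 4 when $j=h$ (\emph{complete block}).
\item[(4)] Put $t=G(u_k)$. If $t>\mu/2$, go to step 6 (\emph{exit}). Otherwise let
\[
h=\big\lfloor\lambda^{-2}(\kappa b(t))^{-1/2}\big\rfloor,\qquad q=u_k+hw,\qquad A=\inner{\nabla G(q)}{q-u_k}.
\]
If $A>\eta$, do $\mathrm{Mix}(q,3h\eta b(t)/A)$, lower $\bar\ell$ until $G(u_k)=t+\eta$ and repeat step 4 (\emph{collision}).\\
If $A\le\eta$, open a block with data $(u_k,w,h,t)$, then do $\mathrm{Mix}(q,h\,b(G(q)))$.
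\item[(5)] Return $\ell_{k+1}=(\ell_k+\bar\ell)/2$ and $\eps_k=2\bar\eps$. End the iteration.
\item[(6)] (\emph{Blended step.}) Stop coasting. Find $q$ with $\norm{\nabla P(q)}\le Re^{-\lambda}$, where
\[
P(y)=B(G(y))+\half\normq{y-u_k+\pi}.
\]
Do $\mathrm{Mix}(q,\beta(G(q)))$. Return $\ell_{k+1}=\bar\ell$ and $\eps_k=2\bar\eps$.
\end{itemize}
\end{minipage}}

\medskip\noindent
Three remarks explain the design.
\begin{itemize}
\item[(i)] Step 6 is essentially an exact ADMM step for the blend $(1-\theta)\bar\ell+\theta g$, with $\theta=\beta(G(q))$. That subproblem has condition number only $1+\theta\kappa$. The barrier $B$ raises $\theta$ when the error approaches the tolerance.
\item[(ii)] When the error is not small, a blended step dissipates energy of order $\theta^2R^2$, up to logarithms, and a phase has only $R^2$ available. A typical $\theta$ is therefore at most about $K^{-1/2}$. This gives the cost $\sqrt{\theta\kappa}=\sqrt\kappa\,K^{-1/4}$ per iteration.
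\item[(iii)] When this cost is below one, most iterations must make no oracle call. Steps 3--5 achieve this by certifying a tube around the predicted path of $u_k$. They are never used if $K\le\kappa^2$.
\end{itemize}

Our only information on $f$ is the optimality condition for \eqref{eq:x}:
\begin{align}\label{eq:f}
f(x)\ge f(x_k)-\inner{z_k+a_k}{Lx-u_k}\qquad\forall x\in\HH.
\end{align}

\begin{lemma}\label{lm:outer}
Every run that obeys \eqref{eq:answer} has the following properties.
\begin{itemize}
\item[\rm(a)] $\normq{a_{k+1}}\le\normq{s_k}+\normq{a_k-s_k}$.
\item[\rm(b)] For $k\ge1$, $\normq{s_k}+\normq{a_k-s_k}\le\normq{a_k}+2(\eps_{k-1}+\eps_k)$.
\item[\rm(c)] Suppose that $z_{i+1}=(z_i+\bar v)/2$ for $k\le i<k+j$, and let $w_i:=a_i+z_i-\bar v$. For these $i$,
\[
w_{i+1}=u_{i+1}-u_i,\qquad \normq{w_{i+1}}+\normq{w_{i+1}-w_i}\le\normq{w_i}.
\]
Moreover, $\normq{w_{k+j}}+\normq{\bar w-w_k}\le\normq{w_k}$, where $\bar w:=(u_{k+j}-u_k)/j$.
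\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $u_{k+1}-u_k=a_{k+1}-s_k$. Adding two instances of \eqref{eq:f} gives $\inner{a_{k+1}-s_k}{a_{k+1}-a_k+s_k}\le0$. This is the claim with the extra term $\normq{a_{k+1}-a_k}$ on the left.

(b) The two $\eps$-subgradient inequalities give $\inner{s_k}{y_{k+1}-y_k}\ge-\eps_{k-1}-\eps_k$. Now expand $\normq{a_k}$.

(c) The identity follows from $a_{i+1}+z_{i+1}=u_{i+1}-u_i+2z_{i+1}-z_i$. Let $\varphi_i:=f(x_i)+\inner{\bar v}{u_i}$. By \eqref{eq:f},
\[
\normq{w_{i+1}}\le\varphi_i-\varphi_{i+1}\le\inner{w_i}{w_{i+1}},\qquad \varphi_k-\varphi_{k+j}\le j\inner{w_k}{\bar w}.
\]
The first chain yields the one-step inequality. Summing it, and using convexity and the monotonicity of $\norm{w_i}$, we get
\[
\inner{w_k}{\bar w}\ge\frac1j\sum_{i=k+1}^{k+j}\normq{w_i}\ge\half\normq{\bar w}+\half\normq{w_{k+j}},
\]
which is the last claim.
\end{proof}

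\begin{lemma}\label{lm:reset}
A reset obeys \eqref{eq:answer} and is admissible. Suppose that the earlier iterations obey \eqref{eq:answer}, and that a reset at iteration $k$ precedes a phase of scale $R$. Then $\rho_k\le R$, $\norm{a_{k+1}}\le R$ and $\eps_k\le\sigma_0^2R^2/16$.
\end{lemma}

\begin{proof}
Here $y_{k+1}=q-\nabla P_0(q)$, so $(g-T_q)(y_{k+1})\le\eps_k$. Also $\norm{y_{k+1}-y^\star}\le2\norm{\nabla P_0(q)}$, whence $\norm{u_k-y^\star}\le2\norm{s_k}$. Thus $\eps_k\le\sigma_0^2\normq{s_k}/1000$, which gives admissibility.

By this bound and Lemma \ref{lm:outer}(a), it suffices to show $\rho_k\le R$. For $k=0$ this is the definition of $R$. Otherwise let $R_-=4R/3$ be the previous scale. By induction $\eps_{k-1}\le\sigma_0^2R_-^2/8$, so Lemma \ref{lm:outer}(b) gives $\rho_k^2\le R_-^2/4+R_-^2/144+\rho_k^2/100$. Hence $\rho_k\le R$.
\end{proof}

\section{Global complexity of Algorithm 1}\label{sec:upper}

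Fix a phase. We attach an \emph{energy} to two kinds of moments:
\begin{align}
E&=\half\normq w+\eta\,b(G(u_k))&&\text{on entering step 4},\label{eq:E4}\\
E&=\half\normq w+\half\normq\pi+B(G(y_k+\pi))&&\text{on entering step 6}.\label{eq:E6}
\end{align}
When an iteration starts without coasting we use \eqref{eq:E6} with $\bar\ell=\ell_k$, so that $E=\half\normq{a_k}+B((g-\ell_k)(y_k))$.

\begin{lemma}\label{lm:blend}
Suppose that $E\le R^2$ on entering step 6. Let $G$ be the gap function before mixing, and let $\theta=\beta(G(q))$.
\begin{itemize}
\item[\rm(a)] The point $q$ can be found with $O(\lambda^4\sqrt{\kappa\theta})$ oracle calls.
\item[\rm(b)] $(g-\ell_{k+1})(y_{k+1})\le(1-\theta)G(q)+\eta/K\le2\bar\eps$, and the impulse satisfies $\normq p=O(\kappa\theta^2R^2)$.
\item[\rm(c)] The energy at the start of iteration $k+1$ is at most $E-(\theta/e)\min\{\theta G(q),\mu\}+2\eta/K$.
\end{itemize}
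\end{lemma}

\begin{proof}
Let $y^\star$ minimize the $1$-strongly convex function $P$. We have $P(y_k+\pi)=B(G(y_k+\pi))+\half\normq{w-\pi}\le2R^2$. Hence $\norm{y^\star-u_k+\pi}\le2R$.

(a) For $c=\theta_0,2\theta_0,4\theta_0,\dots$, let $P_c$ be obtained from $P$ by replacing $\beta$ with $\min\{\beta,c\}$. Its minimizer is also within $2R$ of $u_k-\pi$. The derivative of $\min\{\beta,c\}$ is at most $c/\mu$ and vanishes beyond $\bar\eps$. By \eqref{eq:G}, $\nabla P_c$ is therefore Lipschitz with constant $1+c\kappa(1+2\lambda)$. Since $c\kappa\ge\lambda^{-6}$, Lemma \ref{lm:nes} gives $q$ with $\norm{\nabla P_c(q)}\le Re^{-\lambda}$ in $O(\lambda^4\sqrt{c\kappa})$ calls. Accept $q$ if $\beta(G(q))\le c$. In that case $\nabla P(q)=\nabla P_c(q)$.

Let $\theta^\star=\beta(G(y^\star))$. The function $\min\{G,\bar\eps\}$ is $\sqrt{2\kappa\bar\eps}$-Lipschitz, so $\beta\circ G$ lies in $[\theta^\star/2,2\theta^\star]$ within distance $Re^{-\lambda}$ of $y^\star$. In particular $\theta\ge\theta^\star/2$. If $c\ge2\theta^\star$, then $y^\star$ minimizes $P_c$ and $q$ is accepted. So the last $c$ is at most $8\theta$, and the costs sum geometrically.

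(b) We have $y_{k+1}=u_k-\pi-p=q-\nabla P(q)$, and hence $\norm p\le3R$. Moreover $(g-\ell_{k+1})(q)=(1-\theta)G(q)\le\bar\eps$. By \eqref{eq:G}, moving from $q$ to $y_{k+1}$ adds $O(\sqrt\kappa R^2e^{-\lambda})\le\eta/K$. Finally, either $\theta=1$, or $G(q)\le\bar\eps$ and $\normq p\le2\kappa\theta^2\bar\eps$.

(c) We have $s_k=\pi+p$, and $p$ is the gradient of the convex function $B\circ G$ at $q$. Lemma \ref{lm:outer}(a) gives
\begin{align*}
\half\normq{a_{k+1}}&\le\half\normq{w-p}+\half\normq{\pi+p}
=\half\normq w+\half\normq\pi-\inner p{y_{k+1}-y_k-\pi}\\
&\le E-B(G(q))+3R^2e^{-\lambda}.
\end{align*}
Since $\beta(t-x)\ge\beta(t)/e$ for $0\le x\le\mu$,
\[
B(G(q))-B((1-\theta)G(q))\ge(\theta/e)\min\{\theta G(q),\mu\}.
\]
Combine these two bounds with (b) and $B'\le1$.
\end{proof}

\begin{lemma}\label{lm:probe}
Suppose that step 4 is entered with energy $E$ and $t\le\mu/2$. Put $\Phi=\eta b(t)$.
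\begin{itemize}
\item[\rm(a)] The mixing weight is at most $3\lambda^{-4}$, and $\norm p\le5\lambda^{-3/2}\sqrt\Phi$. The prescribed lowerings subtract nonnegative constants. If a block is opened, the new gap function is at most $t+3\eta\le\mu$ within distance $4r$ of the segment $[u,q]$.
\item[\rm(b)] After a collision or an interrupted block, step 4 is entered with energy at most $E$.
\item[\rm(c)] The same holds after a complete block. If $t\ge2\eta$, the energy then drops by at least $h\eta\,b(t)^2/30$.
\item[\rm(d)] If the block ends with an exit in step 3, then $\half\normq w\le E-\eta\bar b$ at that moment.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $G$ is the gap function before mixing, $\xi=\nabla G(q)$, and $\theta$ is the mixing weight. Since $b(t)\le\bar b$,
\begin{align}\label{eq:h}
h\ge1,\qquad h\,b(t)\le\lambda^{-4},\qquad r^2/h^2\ge\lambda^3\Phi/64.
\end{align}
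By convexity, $G(q)\le t+A$.

\emph{Collision.} Here $\theta\le3hb(t)$ and $G(q)\le\lambda A$. Thus $\norm p\le3h\Phi\sqrt{2\kappa\lambda/A}\le5\lambda^{-3/2}\sqrt\Phi$. By \eqref{eq:mix}, the gap at $u_k$ rises by at most $\theta A\le\eta$ before the lowering. Since $\inner pw=3\Phi$, the energy changes by $-3\Phi+\half\normq p+(e-1)\Phi\le0$.

\emph{Opening a block.} Now $G(q)\le t+\eta$, so $b_q:=b(G(q))\le e\,b(t)$ and $\normq\xi\le2\kappa\mu$. This gives the bounds on $\theta=hb_q$ and on $p$. By convexity and \eqref{eq:mix}, the new gap on $[u,q]$ is at most $t+\eta+\theta\eta\le t+2\eta$. Moving a distance $4r$ adds at most $4r\sqrt{2\kappa\mu}+8\kappa r^2\le\eta$. This completes (a).

For the rest of the proof, put $x=(t-G(q))/\eta$ and
\[
S:=\Phi-\eta b_q+b_qA\ge\Phi\big(1-(1+x)e^{-x}\big)\ge0.
\]
Apply Lemma \ref{lm:outer}(c) with $w_k=w^\circ-p$ and $\bar w=w^\circ+c_j/j$. As $\inner p{w^\circ}=b_qA$, after $j$ iterations of the block we have
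\begin{align}\label{eq:kin}
\half\normq w\le E-S-\eta b_q-\frac{\inner p{c_j}}j-\frac{\normq{c_j}}{2j^2}.
\end{align}

\emph{Interrupted block.} The last two terms of \eqref{eq:kin} total at most $\normq p-r^2/(4h^2)$. The new second term of \eqref{eq:E4} is $e^3\Phi$. So (b) follows from \eqref{eq:h}.

\emph{Complete block.} The block ends at $q+c_h$, with $\norm{c_h}\le r$. Put
\[
X=\frac{\inner\xi{c_h}}\eta,\qquad Y=\frac{\theta G(q)}{2\eta},\qquad Z=\frac{\kappa\normq{c_h}}\eta .
\]
Then $X^2\le2\lambda Z=\normq{c_h}/(32r^2)$ and $0\le Y\le1/6$. We have $|\inner\xi{c_h}|\le G(q)/2+\kappa\normq{c_h}$. With \eqref{eq:mix}, this bounds the new gap at $q+c_h$ by $G(q)+\eta(X-Y+Z)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the new second term of \eqref{eq:E4} is at most
\[
\eta b_q\big(1+X-Y/2+\normq{c_h}/r^2\big).
\]
Add \eqref{eq:kin} with $j=h$. The terms linear in $c_h$ cancel, and $\eta b_q/r^2\le1/(2h^2)$ by \eqref{eq:h}. So the energy drops by at least $S+hb_q^2G(q)/4$. If $x\ge1$, then $S\ge\Phi/4$. If $x<1$ and $t\ge2\eta$, then $b_q\ge b(t)/e$ and $G(q)\ge\eta$. Either case gives (c).

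\emph{Exit.} Put $c_0=0$. After $i\ge1$ iterations of the block, $w-w^\circ=c_i-c_{i-1}$. This has norm greater than $3r$ for $i=j$. One iteration earlier, $\norm{w-w^\circ}\le2r$; for $j=1$ this holds because $\norm p\le2r$. So $w$ changed by at least $r$ in the last iteration, and Lemma \ref{lm:outer}(c) gives
\[
\half\normq w\le\half\normq{w^\circ-p}-\half r^2\le E+\half\normq p-\lambda^3\eta\bar b/128\le E-\eta\bar b.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:coast}
Consider a stretch of coasting in which step 4 has so far always been entered with $E\le R^2$. Then $\norm{a_k}\le3R$ and $\normq\pi\le\eta$, and step 5 obeys \eqref{eq:answer}. At an exit, the energy \eqref{eq:E6} is smaller than the last energy \eqref{eq:E4} by at least $\eta\bar b/2$.
\end{lemma}

\begin{proof}
Within one iteration, $t$ increases by $\eta$ between executions of step 4. The impulse bounds of Lemma \ref{lm:probe}(a) thus form a geometric series, with sum at most $13\lambda^{-3/2}(\eta\bar b)^{1/2}$. Step 5 halves $\pi$, so $\norm\pi\le26\lambda^{-3/2}(\eta\bar b)^{1/2}$ at all times. As $R=4\lambda\sqrt\eta/\sigma_0$, we get
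\begin{align}\label{eq:pi}
3R\norm\pi\le\eta,\qquad \kappa\normq\pi\le\eta,\qquad \normq\pi\le\eta\bar b/4.
\end{align}
The norm of $w$ does not increase within a block. Hence $\norm w\le2R$ and $\norm{a_k}\le3R$.

Let $\chi_k=(g-\ell_k)(u_k)$. In step 5 we have $G(u_k)\le\mu$ and $g-\ell_{k+1}=G+(\bar\ell-\ell_k)/2$. The affine function $\bar\ell-\ell_k$ has slope $\pi$ and is at most $\chi_k$ at $u_k$. Therefore
\[
(g-\ell_{k+1})(y)\le G(y)+\chi_k/2+\eta\qquad\text{whenever }\norm{y-u_k}\le3R.
\]
Take $y=u_{k+1}$. Unless the next iteration exits in step 3, $G(y)\le\mu$ by Lemma \ref{lm:probe}(a). By induction, $\chi_k\le4\mu$ in every step 5. Now take $y=y_{k+1}=u_k-\pi/2$. Then $G(y)\le3\mu$ by \eqref{eq:G} and \eqref{eq:pi}, so $(g-\ell_{k+1})(y_{k+1})\le6\mu\le2\bar\eps$.

At an exit, $(g-\ell_k)(y_k)\le6\mu$, by this bound or by the test in step 2. Also $G\le\mu$ at $u_k$ (exit in step 4) or at $u_{k-1}$ (exit in step 3). At that point $\ell_k-\bar\ell\le\mu$, and the point is within $3R$ of $y_k$. Thus $G(y_k)\le8\mu$ and $G(y_k+\pi)\le17\mu$. Consequently
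\[
\half\normq\pi+B(G(y_k+\pi))\le\eta\bar b/8+O(\theta_0\mu)\le\eta\bar b/2,
\]
because $\theta_0\mu=\eta\bar b/\lambda$. On the other hand, $\half\normq w$ is at least $\eta\bar b$ below the last energy \eqref{eq:E4}. For an exit in step 3 this is Lemma \ref{lm:probe}(d). For an exit in step 4 it follows from $b(t)\ge\bar b$.
\end{proof}

\begin{lemma}\label{lm:phase}
Consider a phase, possibly unfinished, with $n$ iterations, counting its closing reset. All its triples obey \eqref{eq:answer} and are admissible, and $\norm{a_k}\le3R$ throughout. Its work is $O(\lambda^5\sqrt\kappa\,n^{3/4})$. Over its iterations other than the reset,
\begin{align}\label{eq:sums}
\sum\normq{s_k}=O(\kappa\lambda+n/\lambda^2)\,R^2.
\end{align}
\end{lemma}

\begin{proof}
We argue by induction along the run. By Lemma \ref{lm:reset}, the phase starts with $E\le R^2/2+\bar\eps$. The energy can increase in only two ways. A blended step adds at most $2\eta/K$, and starting to coast adds at most $\eta b(\mu/4)\le\eta/K$. So $E\le R^2$ always, Lemmas \ref{lm:blend}--\ref{lm:coast} apply, and all the energy drops stated in them add up to at most $R^2$. Outside resets, $2\eps_k=\sigma_0^2R^2/4\le\sigma_0^2\normq{a_k}$, which gives admissibility.

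\emph{Coasting.} There are $O(R^2/(\eta\bar b))=O(\kappa\lambda^6)$ exits, and at most $n$. Hence there are $O(\lambda^3\sqrt{\kappa n})$ of them. We split the complete blocks into two classes, using $h\ge\half\lambda^{-2}(\kappa b(t))^{-1/2}$.
\begin{itemize}
\item A block with $b(t)\le n^{-1/2}$ lasts at least $\half\lambda^{-2}\kappa^{-1/2}n^{1/4}$ iterations. There are $O(\lambda^2\sqrt\kappa\,n^{3/4})$ of these.
\item A block with $b(t)>n^{-1/2}\ge K^{-1/2}$ has $t\ge2\eta$. By Lemma \ref{lm:probe}(c) it dissipates at least $\eta\lambda^{-2}\kappa^{-1/2}n^{-3/4}/60$. There are $O(\lambda^4\sqrt\kappa\,n^{3/4})$ of these.
\end{itemize}
Collisions and interruptions raise $t$ by at least $\eta$. So step 4 is entered $O(\lambda)$ times per complete block or start of coasting. Each entry accounts for $O(1)$ calls. The work of coasting is therefore $O(\lambda^5\sqrt\kappa\,n^{3/4})$.

\emph{Blended steps.} Call such a step \emph{heavy} if $G(q)\ge\mu/20$, and \emph{light} otherwise. By Lemma \ref{lm:blend}(c) and H\"older's inequality,
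\begin{align}\label{eq:heavy}
\sum_{\rm heavy}\theta^2=O(\lambda),\qquad \sum_{\rm heavy}\sqrt\theta=O(\lambda^{1/4}n^{3/4}).
\end{align}
By Lemma \ref{lm:blend}(a), the heavy steps respect the claimed bound. A light step has $\theta\le2\theta_0$. If $\theta_0=K^{-1/2}$, the light steps cost $O(\lambda^4\sqrt\kappa\,nK^{-1/4})$ in total, which is acceptable.

Suppose instead that $\theta_0=\bar b/\lambda^2$, so that a light step costs $O(\lambda)$. Consider a light step that is not caused by an exit. It has $\pi=0$ and $u_k-q=p-\nabla P(q)$, so \eqref{eq:G} gives
\[
\sqrt{G(u_k)}\le(1+\kappa\theta)\sqrt{G(q)}+\sqrt\kappa\,Re^{-\lambda}\le\sqrt{\mu/4}.
\]
The test in step 2 failed, and hence $G(y_k)>\mu/4$. By Lemma \ref{lm:blend}(b), the previous iteration was a heavy step or a reset. We may thus charge each light step to a heavy step, an exit or the start of the phase. Since heavy steps have $\theta\ge\theta_0$, the bound is preserved. The calls in step 2 and in the reset are also covered by it.

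Finally, $s_k=\pi/2$ in step 5 and $s_k=\pi+p$ in step 6, with $\normq\pi\le\eta$. So \eqref{eq:sums} follows from Lemma \ref{lm:blend}(b), \eqref{eq:heavy} and $n\kappa\theta_0^2\le\kappa+n\lambda^{-12}$.
\end{proof}

\begin{theorem}[Work of Algorithm 1 over $K$ iterations]\label{th:K}
Let $\tau=1$ and $\sigma,\hat\sigma>0$. Algorithm 1 with budget $K$ returns admissible triples, and
\[
\sum_{k<K}\rho_k^2\le8d_0^2 .
\]
For every $\delta\in(0,1/2]$, its work until $K$ iterations are completed or $\rho_k\le\delta\rho_0$, whichever comes first, is at most
\[
C\sqrt\kappa\;K^{3/4}\,\log^{1/4}(1/\delta)\,\log^5(2\kappa K),
\]
where $C$ depends only on $\sigma$ and $\hat\sigma$.
\end{theorem}

\begin{proof}
Admissibility is part of Lemmas \ref{lm:reset} and \ref{lm:phase}. The reset that closes the $i$th phase has residual at most $(3/4)^i\rho_0$. So only $J=O(\log(1/\delta))$ phases occur. Their lengths satisfy $\sum n_i^{3/4}\le K^{3/4}J^{1/4}$, and Lemma \ref{lm:phase} gives the work bound.

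For $(z^*,y^*)\in\ES$ let $V_k=\normq{z_k-z^*}+\normq{y_k-y^*}$. Monotonicity of $\partial f$ and the inclusion in \eqref{eq:test} give
\[
\inner{u_k-y^*}{z_k+a_k-z^*}\le0,\qquad \inner{y_{k+1}-y^*}{z_{k+1}-z^*}\ge-\eps_k.
\]
Substituting $u_k=y_{k+1}+s_k$ and $z_k+a_k=z_{k+1}+y_{k+1}-y_k$, we obtain, as in \cite{AG},
\begin{align}\label{eq:fejer}
V_{k+1}+\normq{a_k}\le V_k+2\eps_k.
\end{align}
Let $U=\sum_{k<K}(\normq{s_k}+\normq{a_k-s_k})$. Its first term is at most $2V_0+2V_1\le4V_0+4\eps_0$. For the other terms use Lemma \ref{lm:outer}(b) and \eqref{eq:fejer}. This yields $U\le5V_0+10\sum\eps_k$. Also $2\eps_k\le\sigma_0^2\max\{\normq{a_k},\normq{s_k}\}$, so $\sum\eps_k\le U/36$. Therefore
\begin{align}\label{eq:V}
U\le7V_0,\qquad \sum_{k<K}\rho_k^2\le8V_0,\qquad V_k\le2V_0 .
\end{align}
Take the infimum over $\ES$.
\end{proof}

\begin{theorem}[Work of Algorithm 1 for a prescribed residual]\label{th:rho}
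Let $\tau=1$, $\sigma,\hat\sigma>0$, $d_0\le D$ and $0<\rho\le D/2$. Run Algorithm 1 with budget $K=\lceil C'(D/\rho+\kappa\log^2(\kappa D/\rho))\rceil$, where $C'$ is sufficiently large. Then it reaches $\rho_k\le\rho$ with work
\[
O\big(\sqrt\kappa\,(D/\rho+\kappa)^{3/4}\log^7(\kappa D/\rho)\big).
\]
The constants depend only on $\sigma$ and $\hat\sigma$.
\end{theorem}

\begin{proof}
We first bound the length $n$ of a phase of scale $R$. Fix $(z^*,y^*)=(z^*,Lx^*)\in\ES$ with $V_0\le2D^2$. Let $H_k=f(x_k)+\ell_k(u_k)-f(x^*)-g(y^*)$. Within the phase,
\[
\inner{z_k-z^*}{a_k}-2\bar\eps\le H_k\le\inner{y^*-y_k}{a_k}.
\]
The upper bound follows from \eqref{eq:f} and $\ell_k(y^*)\le g(y^*)$. The lower bound follows from $\ell_k(y_k)\ge g(y_k)-2\bar\eps$ and the subgradient inequalities at $x^*$ and $y^*$. By \eqref{eq:V} and $\norm{a_k}\le3R$, we get $|H_k|=O(RD+R^2)$.

Suppose that iterations $k$ and $k+1$ belong to the phase and are not resets. By \eqref{eq:f} and $(\ell_{k+1}-\ell_k)(y_k)\le2\bar\eps$,
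\begin{align*}
H_{k+1}-H_k&\le-\inner{a_{k+1}}{a_{k+1}-s_k}+(\ell_{k+1}-\ell_k)(u_k)\\
&\le-R^2/4+6R\norm{s_k}+2\bar\eps\;\le\;-R^2/8+90\normq{s_k}.
\end{align*}
Sum these inequalities and use \eqref{eq:sums}. The term $O(nR^2/\lambda^2)$ is absorbed, and we find $n=O(\kappa\lambda+D/R)$.

The scales decrease geometrically from $\rho_0\le3D$. By Lemma \ref{lm:reset}, they exceed $\rho$ until the target is met. The number of iterations up to that moment is thus $O(\kappa\lambda\log(D/\rho)+D/\rho)$. This is less than $K$ when $C'$ is large. Now apply Theorem \ref{th:K} with $\delta=\rho/(3D)$.
\end{proof}

\section{A lower bound for all inner solvers}\label{sec:lower}

The hard function has one coordinate along which every admissible run moves at a steady pace. On the way the run meets about $\sqrt K$ obstacles. Passing one takes about $\sqrt\kappa\,K^{1/4}$ oracle calls, and each call helps with only boundedly many of them.

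\begin{theorem}[Lower bound on the inner work]\label{th:lower}
Let $\tau\in(0,1]$ and $\sigma+3\hat\sigma<1$. There are $c>0$ and $K_0$, depending only on $\tau,\sigma,\hat\sigma$, with the following property. For all $\kappa\ge1$ and $K\ge K_0$, in a sufficiently large dimension, every inner solver has an instance with $f=0$, $L=I$ and $z_0=y_0=0$ on which
\begin{itemize}
\item[\rm(a)] the first $K$ iterations take at least $c\sqrt\kappa\,K^{3/4}$ oracle calls;
\item[\rm(b)] $\rho_k\ge c\rho_0$ and $\rho_k\ge d_0/(18K)$ for all $k<K$.
\end{itemize}
Moreover, if $D/\rho$ is large enough, an inner solver that reaches $\rho_k\le\rho$ on all instances with $d_0\le D$ has worst-case work $\Omega(\sqrt\kappa\,(D/\rho)^{3/4})$.
\end{theorem}

\begin{proof}
\emph{Step 1: the instances.} Write $y=(y^0,y')\in\R\times\R^N$. Let $\psi(t)=(8K-t)^2/(8K)$ on $[0,8K]$, extended to $\R$ by its tangents at the endpoints. For $0\le j\le\lfloor2\sqrt K\rfloor$, let $\psi_j$ be the tangent of $\psi$ at $t_j=j\sqrt K$. If $[t]$ denotes the projection of $t$ onto $[0,8K]$, then
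\begin{align}\label{eq:psi}
\frac{([t]-t_j)^2}{8K}\le\psi(t)-\psi_j(t)\le\frac{(t-t_j)^2}{8K}.
\end{align}
A constant $\Delta\ge4$ will be fixed in Step 2. Put
\[
n=\Big\lfloor\sqrt{\kappa\sqrt K/(24\Delta)}\Big\rfloor,\qquad \Gamma=\sqrt{\kappa\Delta/(2n)},
\]
with $K_0$ so large that $n\ge1$. Given orthonormal vectors $\omega_{j,i}\in\R^N$, $1\le i\le n$, define
\begin{align*}
\phi_{j,i}(y)&=\psi_j(y^0)+2\Delta-i\Delta/n+\Gamma\inner{\omega_{j,i}}{y'},\\
\phi(y)&=\max\Big\{\psi(y^0),\ \max_{j,i}\phi_{j,i}(y)\Big\},\qquad
g(y)=\min_{q}\Big\{\phi(q)+\frac\kappa2\normq{q-y}\Big\}.
\end{align*}
The function $g$ is convex and $\nabla g$ is $\kappa$-Lipschitz. The minimizer $q$ satisfies $\nabla g(y)=\kappa(y-q)\in\partial\phi(q)$. Hence $\partial g/\partial y^0\in[-2,0]$ and $|q^0-y^0|\le2$. Also $\partial g/\partial y^0\le-1$ where $y^0\le4K-2$.

Let $\zeta=-(2\Delta/\Gamma)\sum_{j,i}\omega_{j,i}$. There are at most $3\sqrt K$ indices $j$, so $\normq\zeta\le24\sqrt K\,n^2\Delta/\kappa\le K$. Since $\phi(t,\zeta)=\psi(t)$, we have
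\[
g(t,\zeta)=\min_{y'}g(t,y')\le\psi(t)\qquad\forall t\in\R.
\]
The point $(8K,\zeta)$ minimizes $g$, so $d_0\le9K$.

\emph{Step 2: an estimate for every admissible run.} Put $m_k=y_k-\tilde y_k$. For $f=0$ and $L=I$ the outer method reads
\[
x_k=y_k-z_k,\quad z_k'=0,\quad e_k=v_k-m_k,\quad y_{k+1}=y_k-\tau v_k,\quad z_{k+1}=(1-\tau)z_k+\tau m_k.
\]
All sums below are over $k<K$. Let $\mathcal M^2=\sum\normq{m_k}$ and $\mathcal E^2=\sum(\normq{e_k}+2\eps_k)$. Convexity and $z_0=0$ give $\sum\normq{z_k}\le\mathcal M^2$. So \eqref{eq:test} implies $\mathcal E\le\sigma\mathcal M+\hat\sigma(2\mathcal M+\mathcal E)$. That is, $\mathcal E\le\varsigma\mathcal M$ with $\varsigma=(\sigma+2\hat\sigma)/(1-\hat\sigma)<1$.

Let $\nu_k=g(\tilde y_k)-g(\tilde y_k^0,\zeta)\ge0$. The inclusion $v_k\in\partial_{\eps_k}g(\tilde y_k)$ gives $\inner{v_k'}{\tilde y_k'-\zeta}\ge\nu_k-\eps_k$ and $v_k^0\in[-2,0]$. Using $\tau\le1$, we obtain
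\begin{align*}
\frac{\normq{y_k'-\zeta}-\normq{y'_{k+1}-\zeta}}\tau
&\ge2\nu_k-2\eps_k+2\inner{v_k'}{m_k'}-\normq{v_k'}\\
&\ge2\nu_k+\normq{m_k}-\normq{e_k}-2\eps_k-4\norm{m_k}.
\end{align*}
Summation gives $2\sum\nu_k+(1-\varsigma^2)\mathcal M^2\le K/\tau+4\sqrt K\,\mathcal M$. Therefore
\begin{align}\label{eq:avg}
\sum\big(\nu_k+\normq{m_k}+\eps_k\big)\le C_1K,
\end{align}
where $C_1$ depends only on $\tau,\sigma,\hat\sigma$. Fix $\Delta=4C_1+4$.

\emph{Step 3: proof of (b).} The sequence $y_k^0$ is nondecreasing and stays in $[0,2K]$. By \eqref{eq:avg}, $\tilde y_k^0\le3K-2$ when $K$ is large. The $\eps_k$-subgradient inequality at $\tilde y_k+(K,0)$ then gives
\begin{align}\label{eq:speed}
v_k^0\le-1+\eps_k/K.
\end{align}
Thus $\rho_k^2\ge\normq{v_k}+\eps_k\ge1/4$, and $\rho_k\ge d_0/(18K)$.

For $k=0$ we have $\normq{e_0}+2\eps_0\le\hat\sigma^2\normq{v_0}$. Also $g(0)\le\psi(0)+2\Delta$ and $g(\tilde y_0)\ge\psi(0)-2\norm{m_0}-2$. Inserting these into $g(0)\ge g(\tilde y_0)+\inner{v_0}{m_0}-\eps_0$ yields
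\[
(1-\hat\sigma^2)\normq{v_0}+\normq{m_0}\le4\Delta+4+4\norm{m_0}.
\]
So $\rho_0^2=\normq{m_0}+\normq{v_0}+\eps_0$ is bounded by a constant, and (b) follows.

\emph{Step 4: the run must find many directions.} Call $k$ \emph{good} if $\nu_k+\normq{m_k}+\eps_k\le2C_1$. At least $K/2$ indices are good. By \eqref{eq:speed}, each good iteration increases $y^0_k$ by at least $\tau/2$. Hence $j(k)=\lfloor y_k^0/\sqrt K\rfloor$ takes any one value for at most $3\sqrt K/\tau$ good $k$. It therefore takes at least $\tau\sqrt K/6$ values on the good indices.

Let $k$ be good and $j=j(k)$. We claim that $\inner{\omega_{j,n}}{\tilde y_k'}\ne0$. Suppose otherwise. The function $g$ dominates the Moreau envelope of the affine function $\phi_{j,n}$, so
\[
g(\tilde y_k)\ge\psi_j(\tilde y_k^0)+\Delta-\frac{4+\Gamma^2}{2\kappa}\ge\psi_j(\tilde y_k^0)+\frac{3\Delta}4-2.
\]
As $|\tilde y_k^0-t_j|\le2\sqrt K$, \eqref{eq:psi} gives $\nu_k\ge3\Delta/4-5/2>2C_1$, a contradiction.

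\emph{Step 5: the resisting oracle.} We choose the vectors $\omega_{j,i}$ while the solver runs. Say that $j$ is \emph{near} a query $y$ if $|[y^0]-t_j|\le5\sqrt{\Delta K}$. At most $10\sqrt\Delta+1$ indices are near. For each near $j$, reveal its first unrevealed vector $\omega_{j,i}$, if there is one. Choose it orthogonal to the revealed vectors and to the $\R^N$-parts of all queries so far, including $y$. Then answer the query as if $\phi$ consisted only of $\psi$ and the revealed pieces.

We check that this answer stays correct for the final $\phi$. Let $q$ be the proximal point of $y$ for the partial maximum. The vector $y'-q'$ is a combination of revealed vectors with coefficients in $[0,\Gamma/\kappa]$. Every vector $\omega_{j,i}$ chosen later is therefore orthogonal to $q'$.
\begin{itemize}
\item If $j$ is not near $y$, then $|[q^0]-t_j|\ge4\sqrt{\Delta K}$. By \eqref{eq:psi}, $\phi_{j,i}(q)\le\psi(q^0)$.
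\item If $j$ is near $y$, let $\omega_{j,l}$, with $l<i$, be the vector just revealed. Then $\phi_{j,l}(q)-\phi_{j,i}(q)\ge\Delta/n-\Gamma^2/\kappa>0$.
\end{itemize}
So the final $\phi$ dominates the partial maximum and agrees with it at $q$. The two functions have the same proximal point at $y$, and their envelopes have the same value and gradient there.

Put $Q=\tau\sqrt K\,n/(6(10\sqrt\Delta+1))$ and take $N\ge3\sqrt K\,n+Q+K+1$. Run this process until the solver has made at least $Q$ calls or $K$ iterations are finished. Then choose the remaining vectors orthonormal, and orthogonal to the revealed vectors, the queries and the outputs $\tilde y_k'$. This fixes an instance on which the solver behaves exactly as observed.

Suppose that $K$ iterations were finished with fewer than $Q$ calls. By Step 4, $\omega_{j,n}$ was revealed for at least $\tau\sqrt K/6$ indices $j$. So at least $\tau\sqrt K\,n/6$ vectors were revealed, which takes at least $Q$ calls. This contradiction proves (a), since $Q\ge c\sqrt\kappa\,K^{3/4}$.

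For the last assertion take $K=\lfloor D/(36\rho)\rfloor$ and use the instances $(4\rho)^2g(\cdot/(4\rho))$. They have the same $\kappa$, and they satisfy $d_0\le D$ and $\rho_k\ge2\rho$ for all $k<K$.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:app}

\begin{lemma}[Nesterov {\cite[Section 2.2]{Nes}}]\label{lm:nes}
Let $P$ be $1$-strongly convex with a $\Lambda$-Lipschitz gradient and minimizer $y^\star$. With $n$ gradient evaluations, the constant-momentum accelerated gradient method started at $q_0$ produces $q_n$ such that
\[
P(q_n)-P(y^\star)\le\frac{\Lambda+1}2\,e^{-n/\sqrt\Lambda}\,\normq{q_0-y^\star}.
\]
In particular, $\normq{\nabla P(q_n)}\le2\Lambda^2e^{-n/\sqrt\Lambda}\normq{q_0-y^\star}$.
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{AEGM} M. M. Alves, J. Eckstein, M. Geremia and J. G. Melo. Relative-error inertial-relaxed inexact versions of Douglas--Rachford and ADMM splitting algorithms. \emph{Comput. Optim. Appl.} 75, 2020.
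\bibitem{AG} M. M. Alves and M. Geremia. A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects. arXiv:2409.10311, 2024.
\bibitem{ALN} M. M. Alves, D. A. Lorenz and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle--Pock and Davis--Yin methods. arXiv:2407.05893, 2024.
\bibitem{EY} J. Eckstein and W. Yao. Relative-error approximate versions of Douglas--Rachford splitting and special cases of the ADMM. \emph{Math. Program.} 170, 2018.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{HM} Y. He and R. D. C. Monteiro. An accelerated HPE-type algorithm for a class of composite convex-concave saddle-point problems. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{KF} D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.} 188, 2021.
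\bibitem{Ki} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.} 27, 1983.
\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.
\bibitem{Sv1} B. F. Svaiter. A weakly convergent fully inexact Douglas--Rachford method with relative error tolerance. arXiv:1809.02312, 2018.
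\bibitem{Sv2} B. F. Svaiter. A partially inexact ADMM with $o(1/n)$ asymptotic convergence rate, $O(1/n)$ complexity, and immediate relative error tolerance. \emph{Optimization} 70, 2021.
\bibitem{Wo} P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Math. Program. Study} 3, 1975.
\bibitem{YLHLT} L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742, 2026.
\bibitem{YYWY} H. Yue, Q. Yang, X. Wang and X. Yuan. Implementing the alternating direction method of multipliers for big datasets: a case study of least absolute shrinkage and selection operator. \emph{SIAM J. Sci. Comput.} 40, 2018.
\bibitem{ZFU} S. Zhao, Z. Frangella and M. Udell. NysADMM: faster composite convex optimization via low-rank approximation. arXiv:2202.11599, 2022.
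\end{thebibliography}

\end{document}
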